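# Modular or mixed-size buses in Hurdle's scheduling problem: Sharp asymptotic bounds on the value of re-coupling and two extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan (2020) extended the scheduling problem of Hurdle (1973) to mixed-size or modular buses and gave both technologies the same solution. A rigid bus, however, cannot change its size between trips. This paper determines how much that difference can be worth. We consider a shuttle line with indivisible buses, deterministic time-varying demand, queues, and a fixed cycle time. Ownership and trip costs are proportional to the same affine function of bus size, and modules are re-coupled only at the terminal. The results concern a large-scale limit, in which demand is nearly a step function and the cost of one bus per step is negligible.

In this limit, the worst-case ratio between the optimal total costs of a mixed-size fleet and a modular fleet is exactly $\rho=1.2746\ldots$, the root above 1 of $(\rho^2-1)(\rho-1)=3-2\sqrt2$. Two bus sizes that do not depend on demand guarantee this ratio, and no number of sizes guarantees less. With a single size, the worst case is the golden ratio. The corresponding break-even cost markups for modular buses are $\sqrt2$ and $2$. We then make two extensions. The same constants hold for lines with multiple origins and destinations when the operator controls boarding. If the fixed part of the trip cost is multiplied by a large factor $\theta$, the worst-case ratio on a shuttle line becomes $(\frac12+o(1))\ln\theta/\ln\ln\theta$.

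## 1. Introduction

A transit operator who faces varying demand would like to vary the size of its vehicles. It can buy rigid buses of several sizes, or it can buy modules and assemble a vehicle for each trip. The second option uses the same seats as one large vehicle in one cycle and as many small vehicles in another. We ask how much this can save once the fleet and the timetable are optimized under both options.

### 1.1. Literature review

Three groups of studies bear on the question.

The first concerns dispatching under time-varying demand. Newell (1971) obtained the square-root dispatching rule, Salzborn (1972) added vehicle circulation, and Hurdle (1973) combined fleet cost, operating cost and queueing in one objective. Fan (2020) revisited Hurdle's problem and let the bus size vary under an affine cost function. These works use continuum approximation. Daudet and Meunier (2020) kept the demand continuous but scheduled individual shuttles of a common size.

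The second group concerns the sizes of rigid buses. Lee et al. (1995) optimized mixed bus fleets. Jara-Díaz et al. (2017, 2020) studied fleets that serve a peak and an off-peak period, including designs with two sizes. Demand is stationary within each period in these models.

The third group concerns modular buses; Ye and Yamamoto (2024) survey it. Chen et al. (2019, 2020) optimized headways and sizes for an oversaturated shuttle. Dakic et al. (2021) dispatched modular units alongside conventional buses. Xia et al. (2026) integrated timetabling with the circulation of modules, allowing coupling along the route. Their experiments show fleet reductions of 28–51% against fixed formations (see Xia and Sharif Azadeh, 2026).

**Table 1. Representative studies of variable bus size.**

| Works | Fleets considered | Type of result |
|---|---|---|
| Lee et al. (1995); Jara-Díaz et al. (2020) | Uniform and mixed-size | Designs for stationary periods |
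| Chen et al. (2019, 2020); Xia et al. (2026) | Modular | Solution methods and case studies |
| Fan (2020) | Mixed-size and modular, not distinguished | Closed-form size profiles |
| **This paper** | Uniform, mixed-size and modular | Sharp worst-case ratios in a large-scale limit |

### 1.2. The importance and limitation of the existing treatment

Three points motivate our study.

i. In Fan (2020, Section 4.2), the off-peak size follows demand freely, while ownership is charged only for the vehicles of the peak period. An operator of rigid buses must own every size that it dispatches.

ii. A comparison with a uniform fleet measures two benefits at once: having several sizes, and converting one size into another. Only the second requires new technology.

iii. A case study measures the saving for a particular demand. We know of no earlier sharp bound, over demand profiles, on the saving against the best mixed-size fleet.

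### 1.3. Contributions of this paper

All contributions concern re-coupling at the terminal and the large-scale limit of Definition 1.

i. Under Fan's affine costs, we find the exact worst-case ratio for every number of rigid sizes. Modular buses save at most 38.2% of the total cost against one size and at most 21.6% against two. Further sizes do not improve the guarantee.

ii. Under the same costs, modular buses can keep a non-vanishing relative advantage over mixed-size buses if and only if their operator costs are marked up by a factor below $\sqrt2$.

iii. The ratios extend to general lines that share a terminal and a fleet, provided that the operator controls boarding.

iv. When the economies of scale in operation greatly exceed those in ownership, the ratio is unbounded. We find its growth rate and leading constant for shuttle lines.

Our tools are standard: the quadratic waiting formula of the dispatching literature, Lagrangian pricing, and, in Section 4.2, geometric size classes like those used in max-coloring (Pemmaraju et al., 2004).

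Section 2 states the problem, Section 3 solves it, Section 4 gives the extensions, and Section 5 concludes.

## 2. Problem restatement

Patrons form a continuum. They arrive at the terminal of a shuttle line at a bounded rate $f(t)$, which has positive integral and vanishes outside $[0,E)$. A round trip takes time $T$.

In Fan (2020, Eq. (39)), a bus of size $c$ costs $\gamma_0(c_0+\alpha c)$ to own and $\lambda_0(c_0+\alpha c)$ per trip. We take $c_0,\alpha>0$, measure patrons and seats in units of $c_0/\alpha$, and express costs in units of waiting time. The two costs become

$$\gamma(1+c)\quad\text{and}\quad\lambda(1+c),\qquad \gamma>0,\ \lambda\ge0. \tag{1}$$

A *schedule* is a finite list of dispatches with times $t_i\ge0$ and sizes $s_i>0$, together with an assignment of patrons. Each patron is assigned to a dispatch no earlier than his or her arrival, and dispatch $i$ receives at most $s_i$ patrons. Queues, simultaneous dispatches and dispatches after $E$ are allowed. Let $W$ be the exact total waiting time, and let $\Omega=\sum_i(1+s_i)$.

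On a shuttle line, boarding everyone who fits minimizes the queue at every instant. The freedom to assign patrons therefore changes none of the optimal costs below.

A *modular* vehicle consists of one lead unit, which bears the fixed part of (1), and any amount of seats. Lead units and seats are recombined freely at the terminal. With a markup $\mu\ge1$ on the operator's costs, the optimal cost is

$$\mathcal J_{\rm mod}=\inf\ \big\{\mu[\gamma(N+M)+\lambda\Omega]+W\big\}, \tag{2a}$$

$$N=\max_t\#\{i:t-T<t_i\le t\},\qquad M=\max_t\sum_{t-T<t_i\le t}s_i. \tag{2b}$$

Restrictions such as a minimum module size only increase $\mathcal J_{\rm mod}$, so our upper bounds remain valid under them.

A *rigid* fleet is a finite set of buses $v$ with sizes $c_v$. Each dispatch is made by one bus and has its size. Dispatches of the same bus are at least $T$ apart. The total cost is

$$\gamma\sum_v(1+c_v)+\lambda\Omega+W. \tag{3}$$

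Let $\mathcal J_k$ be the infimum of (3) over fleets with at most $k$ distinct sizes and their schedules. Let $\mathcal J_\infty$ be the infimum with no restriction on sizes. Buses of equal size can be used in rotation, so the number needed equals the largest number of dispatches of that size in a window $(t-T,t]$.

**Definition 1.** Demand is *$(P,\delta)$-regular* if $[0,\infty)$ splits into $P$ intervals, called *pieces*, on each of which $\sup f\le(1+\delta)\inf f$. A sequence of instances $(f,T,\gamma,\lambda)$ is *large-scale* if its demands are $(P,\delta)$-regular with

$$\delta\to0\quad\text{and}\quad(\gamma+\lambda)P/\mathcal J_{\rm mod}\to0.$$

For fixed $\mu$, the *worst-case ratio* $R_k$ is the supremum of $\limsup\mathcal J_k/\mathcal J_{\rm mod}$ over large-scale sequences.

For example, take any rescalings of the truncated normal profile in Fan's numerical examples. They form a large-scale sequence whenever $\mathcal J_{\rm mod}/(\gamma+\lambda)\to\infty$.

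## 3. Mathematical solutions

**Proposition 1.** *Consider a shuttle line with costs (1), in the large-scale limit.*

*(i) For $1\le\mu\le\sqrt2$, we have $R_2=R_3=\dots=R_\infty=\rho$, where $\rho\ge1$ solves*

$$(\mu\rho^2-1)(\mu\rho-1)=3-2\sqrt2. \tag{4a}$$

*(ii) For $1\le\mu\le2$, we have $R_1=\rho$, where $\rho=(1+\sqrt{1+4\mu})/(2\mu)$ solves*

$$(\mu\rho^2-1)(\mu\rho-1)=1. \tag{4b}$$

*In each case the ratio is guaranteed by buses of the sizes*

$$a=\mu\rho^2-1,\qquad b=\frac1{\mu\rho-1}, \tag{5}$$

*which coincide in case (ii).*

**Proof.** Lemma 4 below gives the upper bounds, and Lemmas 6 and 7 give the lower bounds. For intermediate $k$, use $\mathcal J_\infty\le\mathcal J_k\le\mathcal J_2$. ∎

We first record some facts about these constants. The left side of (4a, b) increases for $\rho\ge1$ and starts at $(\mu-1)^2$, so the roots exist and are unique. From (5),

$$\frac{1+a}{\rho}=\frac{1+b}{b}=\mu\rho. \tag{6}$$

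Put $\sigma=1+\sqrt2$, so that $\sigma^2=2\sigma+1=1/(3-2\sqrt2)$. In case (i), $b=\sigma^2a$ and

$$\sqrt2-1\le a<1. \tag{7}$$

The first inequality follows from $a\ge1/b$. For the second, (6) gives $(1+1/b)^2=\mu(1+a)$, whose left side would be below 2 if $a\ge1$. In case (ii), $\mu\rho^2=\rho+1$ and $a=b=\rho<2$. In both cases $b\le\sigma^2a$, and we call buses of size $a$ *small* and those of size $b$ *large*.

### 3.1. The two-size dispatching rule

The rule lets small buses supply frequency and large buses supply seats. It uses about $1/\rho$ small buses for each modular dispatch and $1/b$ large buses for each modular seat. By (6), both substitutions multiply the operator's cost by $\rho$. The next two lemmas control the waiting time.

**Lemma 1.** *If $x$ patrons arrive at a rate of at most $\bar f$ and leave together, they wait at least $x^2/(2\bar f)$ in total. If they arrive consecutively at a rate of at least $\underline f>0$ and leave when the last one arrives, they wait at most $x^2/(2\underline f)$.*

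**Proof.** At time $u$ before the departure, the number present is at least $(x-\bar fu)^+$ in the first case and at most $(x-\underline fu)^+$ in the second. Integrate over $u\ge0$. ∎

**Lemma 2.** *Suppose $b\le\sigma^2a$, and let $n\ge1$. Any amount $X>0$ can be split into feasible loads $x_j$ for at most $\lceil n/\rho\rceil$ small buses and $\lceil X/b\rceil$ large buses so that*

$$\sum_jx_j^2\le\rho X^2/n. \tag{8}$$

**Proof.** Put $\nu=n/\rho$ and write $X=ua\nu$. If $u\le1$, divide $X$ equally among the small buses. Then $\sum x_j^2\le X^2/\nu$.

If $u>1$, divide $a\nu$ equally among the small buses and the remainder equally among the large ones. These loads are feasible, and

$$\sum_jx_j^2\le a^2\nu+\frac{b(X-a\nu)^2}{X}\le a^2\nu\Big[1+\frac{\sigma^2(u-1)^2}{u}\Big]=a^2\nu\Big[u^2-\frac{(u-1)(u-\sigma)^2}{u}\Big].$$

The last expression is at most $a^2\nu u^2=X^2/\nu$. ∎

### 3.2. The required fleet size

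We apply the rule to short stretches of a modular schedule, so that vehicle circulation is almost unaffected.

Give dispatch $i$ the *weight* $1+s_i$, and fix $K>0$. Scan the dispatches in time order and divide them into consecutive *blocks*. The first dispatch of a block is its *head*, and the others form its *tail*. A dispatch opens a new block if it is the first in its piece, or if appending it would raise the weight of the current tail above $K$. Thus each tail weighs at most $K$. The *span* of a block, from its first departure to its last, lies in one piece.

**Lemma 3.** *There are at most $P+\Omega/K$ blocks. Suppose that every head is replaced at its own departure time, and every tail within the span of its block. Suppose also that a head or tail with $n$ dispatches and $S$ seats gives rise to at most $An+BS+e$ dispatches of a given size, where $A,B,e\ge0$. Then the number of buses needed of that size is at most*

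$$A(N+2K)+B(M+2K)+2e\big[P+3+(N+M)/K\big]. \tag{9}$$

**Proof.** A head that is not the first dispatch in its piece weighs, together with the preceding tail, more than $K$. These sets are disjoint, which proves the first claim.

Fix a window $I=(t-T,t]$. New dispatches in $I$ come from heads in $I$ and from the tails of blocks whose spans meet $I$. These blocks are consecutive. The heads and tails involved lie in $I$, except possibly for parts of the first and last tails. They therefore contain at most $N+2K$ dispatches and $M+2K$ seats, and their weight is at most $N+M+2K$.

Every such block but the first has its head in $I$. The argument of the first paragraph then bounds their number by $1+P+(N+M+2K)/K$. Summing over heads and tails gives (9). ∎

**Lemma 4.** *There is an absolute constant $C$ such that, for $(P,\delta)$-regular demand,*

$$\mathcal J_k\le(1+\delta)\rho\,\mathcal J_{\rm mod}+C\Big[\sqrt{\gamma\mathcal J_{\rm mod}}+(\gamma+\lambda)P\Big]. \tag{10}$$

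*Here $k=2$ in case (i) and $k=1$ in case (ii). In particular, $R_k\le\rho$.*

**Proof.** Take a modular schedule of cost $\mathcal J$. Reassign its patrons in order of arrival while keeping every load. This preserves feasibility and $W$.

Replace a head of size $s$ by $\lceil s/b\rceil$ large buses that leave at the same time with the same patrons.

Now consider a tail with $n$ dispatches and $S$ seats. Let $X_0$ of its patrons have arrived by the departure of the head; call them its *backlog*. Let $X$ be the amount of its other patrons, so $X_0+X\le S$. Send the backlog at the head's departure time on $\lceil X_0/b\rceil$ large buses. None of them waits longer than before.

The other $X$ patrons arrive consecutively within one piece. Let $\underline f$ and $\bar f$ be the infimum and supremum of $f$ there. If $X>0$, Lemma 1 and the Cauchy–Schwarz inequality show that they originally wait at least $X^2/(2\bar fn)$. Cut them into consecutive groups with the loads of Lemma 2, and dispatch each group when its last member arrives. These departures lie in the span of the block. The new waiting time is at most $\rho X^2/(2\underline fn)$.

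The total waiting time is therefore at most $(1+\delta)\rho W$. Lemma 3 applies with $e=2$, with $(A,B)=(1/\rho,0)$ for small buses, and with $(A,B)=(0,1/b)$ for large buses. By (6), the fleet costs at most

$$\rho\mu\gamma(N+M)+O\big(\gamma K+\gamma P+\gamma(N+M)/K\big),$$

and the trips cost at most

$$\rho\mu\lambda\Omega+O(\lambda P+\lambda\Omega/K).$$

The implied constants are absolute because $a,b<6$. Since $\gamma(N+M)+\lambda\Omega\le\mathcal J$, the choice $K=\sqrt{\mathcal J/\gamma}$ gives (10) with $\mathcal J$ in place of $\mathcal J_{\rm mod}$. Let $\mathcal J$ decrease to $\mathcal J_{\rm mod}$. Along a large-scale sequence, the last term of (10) is $o(\mathcal J_{\rm mod})$. ∎

### 3.3. The worst-case demand

An *episode* $(D,\kappa)$ consists of $D$ patrons who arrive at the constant rate $1/(2\kappa)$. Serving it by $n$ equally spaced dispatches of size $D/n$ gives waiting time $\kappa D^2/n$.

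We build demands from episodes placed in the *cycles* $[2iT,(2i+1)T)$, $i=0,1,\dots$. Each episode has its own half of a cycle, called its *window*, and starts at the beginning of that window. We choose $T$ so large that $T/4$ exceeds all episode durations and all prices used below. A vehicle departs at most once per cycle and is available again in the next cycle.

**Lemma 5.** *In a rigid schedule, let bus $v$ carry $x_v\le c_v$ patrons of an episode $(D,\kappa)$ within its window. For any price $\pi\in[0,T/4]$, the episode's waiting time is at least*

$$\pi D-\sum_v(\pi x_v-\kappa x_v^2). \tag{11}$$

**Proof.** The patrons carried in the window wait at least $\kappa\sum x_v^2$, by Lemma 1. Each of the remaining $D-\sum x_v$ patrons waits at least $T/4\ge\pi$. ∎

We call $\pi x_v-\kappa x_v^2$ the *credit* of bus $v$. If no bus can collect more credit than its ownership and trip costs, then the sum of $\pi D$ over all episodes is a lower bound on (3).

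**Lemma 6.** *In case (i), $R_\infty\ge\rho$.*

**Proof.** Define

$$y=\sigma a,\qquad z=\sqrt2\,y=y+a,\qquad m=y/\rho,\qquad p=2y-a^2,\qquad \Lambda=z^2-2y.$$

By (7), $y\ge1$, $p>0$ and $\Lambda\ge0$. For a large integer $L$, put $H=\lfloor\sqrt L\rfloor$, $\gamma=2y$ and $\lambda=\Lambda/H$. The demand and prices are as follows.

| Location | Episode | $(D,\kappa)$ | Price |
|---|---|---|---|
| First cycle | Steady flow | $(mL,\,1)$ | $2z$ |
| Second cycle, first half | Surge | $(mL,\,L^{-2})$ | $2$ |
| Second cycle, second half | Trickle | $(1,\,pL^2/\rho^2)$ | $2pL/\rho$ |
| Each of $H$ further cycles | Surge | $(mL,\,L^{-2})$ | $(z^2-2)/H$ |

*Step 1: the modular cost.* Use one dispatch for each surge, and $L$ dispatches each for the steady flow and the trickle. Then $N\le L+1$ and $M\le mL+1$. Also $\lambda\Omega=\Lambda mL+o(L)$ and $W=(m^2+p/\rho^2)L+o(L)$. Hence

$$\mathcal J_{\rm mod}\le UL+o(L),\qquad U=\mu(2y+z^2m)+m^2+p/\rho^2. \tag{12}$$

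*Step 2: the rigid cost.* Consider a bus of size $c$. Its credit in the first cycle is $2zx-x^2$ for some $x\le c$. In the second cycle it departs at most once. Its credit there is at most $2c$ for the surge or $\pi^2/(4\kappa)=p$ for the trickle. In the last $H$ cycles, its credits exceed its trip costs by at most $[(z^2-2)c-\Lambda(1+c)]^+$. It is therefore enough to prove

$$2zx-x^2\le2y(1+c)-\max(p,2c)-\big[(z^2-2)c-\Lambda(1+c)\big]^+. \tag{13}$$

For every $u\le z$, we have

$$2zx-x^2\le u^2+2(z-u)x\le u^2+2(z-u)c. \tag{14}$$

The right side of (13) is the minimum of four affine functions of $c$. For each one, we choose $u\le z$ so that (14) has the same slope.

| Affine function | $u$ | Condition on the intercept |
|---|---|---|
| $a^2+2yc$ | $a$ | Holds with equality |
| $2y+2(y-1)c$ | $a+1$ | $(a-\sqrt2)^2\le1$ |
| $z^2-p+2c$ | $z-1$ | $(a+1)^2\ge2$ |
| $z^2$ | $z$ | Holds with equality |

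Both inequalities follow from (7), so (13) holds. Adding the terms $\pi D$ gives

$$\mathcal J_\infty\ge VL,\qquad V=2zm+z^2m+2p/\rho. \tag{15}$$

*Step 3: the ratio.* By (6) and the identity $z^2y/b=2ay$,

$$\rho^2U=2y(1+a)+z^2y+2ay+y^2+p,\qquad \rho V=2zy+z^2y+2p.$$

Subtracting, with $z=y+a$ and $p=2y-a^2$, yields

$$\rho^2U-\rho V=a^2+2ay-y^2=a^2(1+2\sigma-\sigma^2)=0.$$

Thus $V=\rho U$.

Finally, these demands have $\delta=0$ and $P=O(\sqrt L)$. By (10), (12) and (15), $\mathcal J_{\rm mod}$ is of order $L$. The sequence is therefore large-scale, and $R_\infty\ge V/U=\rho$. ∎

**Lemma 7.** *In case (ii), $R_1\ge\rho$.*

**Proof.** Take $\gamma=1$ and $\lambda=0$. Use one cycle that contains a surge $(\rho L,L^{-2})$ and a trickle $(1,\mu L^2)$. As in Step 1 above,

$$\mathcal J_{\rm mod}\le\mu(\rho+2)L+O(1).$$

For a rigid fleet with common size $c$, put $q=\min(1+1/c,16)$ and $p=\min(1+c,16)$. Price the surge at $q$ and the trickle at $2L\sqrt{\mu p}$. The caps allow $T$ to be chosen independently of $c$. A bus collects at most $\max(qc,p)\le1+c$, so the total cost is at least $(\rho q+2\sqrt{\mu p})L$.

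If neither cap binds, the coefficient of $L$ is $\rho(1+1/c)+2\sqrt{\mu(1+c)}$. Its derivative has the sign of $c^2\sqrt{\mu/(1+c)}-\rho$, which increases and vanishes at $c=\rho$. Its minimum is therefore

$$\rho+1+2\mu\rho=\rho\mu(\rho+2).$$

This is below 7, since $\rho<2$ and $\mu\rho=1+1/\rho\le2$. If a cap binds, the coefficient is at least 8. Hence $\mathcal J_1\ge\rho\mu(\rho+2)L$. Here $P$ is bounded, and (10) shows that $\mathcal J_{\rm mod}\to\infty$, so the sequence is large-scale. ∎

### 3.4. Numerical examples

Table 2 evaluates Proposition 1. Sizes are converted to seats with the illustrative value $c_0/\alpha=30$.

**Table 2. Worst-case ratios and the bus sizes that guarantee them.**

| Markup $\mu$ | $R_1$ | Single size | $R_2=R_\infty$ | Small size | Large size |
|---|---|---|---|---|---|
| 1 | 1.618 | 48.5 | 1.275 | 18.7 | 109.2 |
| 1.1 | 1.511 | 45.3 | 1.189 | 16.7 | 97.3 |
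| 1.2 | 1.420 | 42.6 | 1.119 | 15.0 | 87.7 |
| 1.3 | 1.342 | 40.3 | 1.058 | 13.7 | 79.8 |
| $\sqrt2$ | 1.266 | 38.0 | 1 | 12.4 | 72.4 |

Without a markup, the two sizes resemble a minibus and an articulated bus. Their ratio is $3+2\sqrt2$ in every row.

Equation (4a) gives $\rho>1$ for $\mu<\sqrt2$ and $\rho=1$ for $\mu=\sqrt2$. Since $\mathcal J_{\rm mod}$ is nondecreasing in $\mu$, the break-even markup against mixed-size fleets is $\sqrt2$. In the same way, (4b) gives the break-even markup 2 against uniform fleets.

## 4. Two extensions

### 4.1. Lines with multiple origins and destinations

Fix a finite set of lines that share one terminal and one fleet. Each line has its own cycle time and at most $\ell$ links. A vehicle keeps its size throughout a trip, and this size bounds its load on every link. The quantities $N$ and $M$ now count the lead units and seats simultaneously in service on all lines.

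As in Fan (2020), arrival times at each stop are shifted by the fixed travel time from the terminal. Regularity is required of every origin-destination rate $f_{od}$ on each line, with common pieces.

**Assumption 1.** The operator decides which patrons board each dispatch, under both technologies.

This assumption has content on a general line, where holding back an upstream patron may free a seat for several downstream patrons.

**Proposition 2.** *Under Assumption 1 and costs (1), Proposition 1 holds for any such fixed set of lines.*

**Proof.** The lower bounds follow by placing all demand on one origin-destination pair. For the upper bounds, form blocks separately on each line and fix $\eta\in(0,1/8)$.

Patrons whose load is at most $X$ on every link fit on $\lceil X/b\rceil$ large buses, because each origin-destination flow can be divided equally. Heads can therefore be replaced as before.

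Consider a tail with $n$ dispatches and $S$ seats, and shift time so that its block spans $[0,h]$. Let $\underline f_{od}$ be the infimum of $f_{od}$ on this piece. We use the following notation for the line in question:

- $F=\sum\underline f_{od}$, and $r$ is the largest link flow under the rates $\underline f_{od}$.
- $S_0\le S$ is the largest link load of the tail's backlog.
- $Q(t)$ is the amount of patrons waiting in the modular schedule, and $w=\int_0^hQ(t)\,dt$.

*Case A: $(1-4\eta)(S_0+rh)\le S$.* Send the backlog at time 0 on $\lceil S_0/b\rceil$ large buses. If $rh=0$, nobody arrives in $(0,h]$ and nothing more is needed.

Otherwise apply Lemma 2 with $X=(1+\delta)rh$, and dispatch the buses with successive headways $hx_j/X$. The arrivals during headway $j$ load each link by at most $x_j$. Thus everyone who arrives in $(0,h]$ can take the next bus. By (8), these patrons wait at most $(1+\delta)\rho Fh^2/(2n)$.

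The modular dispatches divide $(0,h]$ into at most $n$ gaps. The same patrons therefore originally accumulate at least $Fh^2/(2n)$ of waiting by time $h$.

*Case B: $(1-4\eta)(S_0+rh)>S$.* Since $S_0\le S$, we have $4\eta S<rh$. We claim that

$$w\ge\eta^2rh^2. \tag{16}$$

Otherwise there are times $t'\in(0,\eta h)$ and $t''\in(h-\eta h,h)$ at which $Q<\eta rh$. The tail must then dispatch at least $S_0-\eta rh$ seats by $t'$. It must dispatch at least $r(t''-t')-\eta rh$ seats in $(t',t'']$. Adding these gives $S\ge S_0+(1-4\eta)rh$, contrary to the case assumption.

Put $G=\lceil\ell/\eta^4\rceil$. Round each tail departure up to one of the times $h/G,2h/G,\dots,h$, and carry its patrons on large buses. This takes at most $S/b+G$ buses. The tail carries at most $\ell S$ patrons, so the added waiting is at most

$$\ell Sh/G\le\eta^4Sh\le\eta^3rh^2\le\eta w.$$

*Combining the blocks.* In Case A, a patron may receive a seat both in the block of arrival and in a later block. The patron takes the earlier seat. Everyone originally carried by a block leaves by the end of its span, so the queue between spans is no longer than before.

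Put $\beta=(1+\delta)/(1-4\eta)$. The two cases show that the waiting accumulated within each span grows by a factor of at most $\beta\rho$. Each tail uses at most $n/\rho+1$ small buses and $\beta S/b+G+2$ large buses.

Apply the window count of Lemma 3 to every line at the same instant, and add the results. The main terms are bounded through $N$ and $M$, and each line contributes its own boundary terms. We obtain (10) with $\beta\rho$ in place of $(1+\delta)\rho$. For $\delta\le1$, its constant depends only on $\eta$ and the set of lines. Pass to the large-scale limit, and then let $\eta\to0$. ∎

### 4.2. Unequal economies of scale in ownership and operation

Costs (1) have the same ratio of fixed to variable cost in ownership and in operation. A driver's wage may make that ratio larger in operation. We therefore return to the shuttle line, set $\mu=1$, and change the trip cost of both technologies to

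$$\lambda(\theta+c),\qquad\theta\ge1. \tag{17}$$

Let $R_k(\theta)$ be the worst-case ratio of Definition 1 for fixed $\theta$.

For moderate $\theta$, two sizes still give a useful bound. Let $\rho>1$ solve $(\rho^2-1)(\rho-1)=(3-2\sqrt2)\theta$, and take $a=\rho^2-1$ and $b=\theta/(\rho-1)=\sigma^2a$. Then $(d+a)/\rho\le\rho d$ and $(d+b)/b\le\rho$ for both $d=1$ and $d=\theta$. The proof of Lemma 4 gives $R_2(\theta)\le\rho$. For example, $R_2(3)<1.46$. For large $\theta$, no constant bound holds, even with unrestricted sizes.

**Proposition 3.** *On a shuttle line with trip cost (17) and $\mu=1$,*

$$R_\infty(\theta)=\Big(\frac12+o(1)\Big)\frac{\ln\theta}{\ln\ln\theta}\qquad\text{as }\theta\to\infty.$$

**Proof.** *Upper bound.* Let $k\ge2$ be the least integer with $k^{2k}\ge\theta$. Then $k\sim\ln\theta/(2\ln\ln\theta)$. Use the size 1 and the $k$ sizes $k,k^3,\dots,k^{2k-1}$.

Follow the proof of Lemma 4, carrying heads and backlogs on the largest size. This size is at least $\theta/k$, so its trip cost per seat is at most $\lambda(k+1)$. Treat the remaining $X$ patrons of a tail with $n$ dispatches as follows.

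- If $X\le n$, use $n$ equal loads on buses of size 1. Then $\sum x_j^2=X^2/n$, and the trips cost at most $2\lambda n\theta$.
- If $X>n$, let $c\ge k$ be the largest available size not exceeding $kX/n$, and use $\lceil X/c\rceil$ equal loads. Then $\sum x_j^2\le cX\le kX^2/n$. Either $c$ is the largest size or $X/c<kn$. Apart from one trip due to rounding, the cost is therefore at most $\lambda(k+1)(n\theta+X)$.

Waiting grows by a factor of at most $(1+\delta)k$. Trip costs grow by a factor of at most $k+1$, apart from three trips per block.

Lemma 3 applies with $(A,B)=(1,0)$ for size 1 and $(A,B)=(0,1/c)$ for each other size $c$. Since $1/k+1/k^3+\dots<1$, the main term of the fleet cost is at most $\gamma[2N+(k+1)M]$. Hence (10) holds for $\mathcal J_\infty$, with $k+1$ in place of $\rho$ and a constant depending on $\theta$. Thus $R_\infty(\theta)\le k+1$.

*Lower bound.* For an integer $k\ge3$, put

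$$g=\lceil\ln k\rceil,\qquad\varepsilon=\frac1{kg},\qquad Z=k^2g^3,\qquad s_j=Z^j\quad(j=1,\dots,k).$$

Choose the largest $k$ with $Z^k\le\theta$. Again $k\sim\ln\theta/(2\ln\ln\theta)$. Set $\gamma=1+1/g$ and $\lambda=\varepsilon/\theta$, and let $L$ be a multiple of $Z^k$. For each level $j$, the demand contains $s_j$ episodes $(L,\varepsilon/s_j^2)$, each in its own cycle.

A modular fleet can serve level $j$ with dispatches of size $s_j$. Each level then costs $\varepsilon L$ in waiting and at most $2\varepsilon L$ in trips. Also $M\le L$ and $N\le L/Z$, so

$$\mathcal J_{\rm mod}\le\big[\gamma(1+1/Z)+3/g\big]L=(1+O(1/g))L. \tag{18}$$

For a rigid fleet, price each episode of level $j$ at $1/s_j$. The terms $\pi D$ add up to $kL$. Every trip costs at least $\varepsilon$. The credits of a bus of size $c$ at level $j$, net of trip costs, are therefore at most

$$\max_{0\le x\le c}\big(x-\varepsilon x^2/s_j-\varepsilon s_j\big)^+.$$

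This is zero if $c\le\varepsilon s_j$, and it never exceeds $\min\{c,s_j/(4\varepsilon)\}$. If some level has $c>\varepsilon s_j$, let $j$ be the largest one. The total net credit is then at most

$$c+\sum_{i<j}\frac{s_i}{4\varepsilon}\le c+\frac{s_j}{2Z\varepsilon}\le c+\frac{c}{2Z\varepsilon^2}=c\Big(1+\frac1{2g}\Big)\le\gamma(1+c).$$

By Lemma 5, $\mathcal J_\infty\ge kL$.

As $L\to\infty$, the number of pieces stays fixed, and the inequality proved in the first part forces $\mathcal J_{\rm mod}\to\infty$. The sequence is thus large-scale. With (18), we obtain $R_\infty(\theta)\ge k/(1+O(1/g))$. ∎

## 5. Conclusions

This paper separates modular from mixed-size buses in Hurdle's scheduling problem. Under Fan's affine costs, with re-coupling at the terminal and in the large-scale limit, one rigid size costs at most $1.618\ldots$ times the modular optimum. Two sizes cost at most $1.2746\ldots$ times that optimum. Both constants are sharp, and further sizes do not lower the second. The results carry over to general lines with controlled boarding. When trips have much stronger economies of scale than ownership, the worst-case ratio on a shuttle line is unbounded but grows slowly.

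The analysis has several limitations. The sizes (5) give a guarantee and need not be optimal for a particular demand. The error term in (10) is not tuned for small fleets. The worst-case demands combine very different arrival rates, and we do not know the sharp constant for a single peak. Coupling at intermediate stops, random cycle times, and uncontrolled boarding on general lines are outside the model.
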